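# On the Benefits of Sampled Invariance in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance is usually exploited by sampling a few transformations of each training example, but the PAC-Bayes theory of invariance guarantees a gain only for exact averaging over the group. Lyle et al. (2020) showed that exact feature averaging removes a *symmetrization gap* from the KL term, while their bound for data augmentation retains the whole gap. We prove that augmenting each example with $m$ independent uniform transformations divides the gap by $m$, with no change in any constant. For infinite groups, the result is optimal up to its confidence term, over all ways of choosing $m$ transformations and all bounds based on the same quantities. We extend it to mild augmentations, such as small rotations, and to Monte Carlo feature averaging. We also show that one list of transformations shared by all examples divides the gap by a factor of only order $\log m$ in the worst case.

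## 1. Introduction

The labels in many prediction problems are unaffected by a group of transformations of the input. Two generic methods use this structure. Data augmentation (DA) averages the loss over transformed inputs, and feature averaging (FA) averages the prediction. The group is rarely small enough to enumerate, so both methods are run on a finite number $m$ of transformed copies, or *views*, of each example.

Lyle et al. (2020) compared the methods through PAC-Bayes bounds. They split the divergence between posterior and prior as
$$\mathrm{KL}(Q\|P)=K^\circ+\Delta,$$
where $K^\circ$ is the divergence after symmetrization and $\Delta\ge0$ is the symmetrization gap. Their main theorem orders the bounds as $B_{\rm FA}\le B_{\rm DA}=B_0$. Exact FA pays $K^\circ$, whereas DA pays $K^\circ+\Delta$, the same as the baseline that ignores invariance.

How much of the gap can be removed with $m$ views? Does it matter how the views are chosen? We answer both questions with matching upper and lower bounds. Our conclusion is that **independent views divide the symmetrization gap by their number, and shared views divide it only by the logarithm of their number.**

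### 1.1. Summary of Results

*Table 1. Complexity term in Catoni's bound with parameter $\beta$.*

| Method | Lyle et al. | This paper | Lower bound |
|---|---|---|---|
| DA, independent uniform views | $K^\circ+\Delta$ | $K^\circ+\Delta/m$ | Theorem 3(i) |
| DA, $\eta$-hypercontractive views | not treated | $K^\circ+\frac{1+(m-1)\eta}{m}\Delta$ | Theorem 3(ii), for the kl form |
| DA, best shared list on $SO(3)$ | not treated | $K^\circ+\frac{(1+o(1))\beta}{\log m}\Delta$ | Theorem 4(i) |
| Monte Carlo FA, squared loss | no strict gain guaranteed | $K^\circ+2\Delta/m$ | none claimed |

**Data augmentation** (Section 3) benefits from the gap even when the posterior is fitted to the sampled views. Our main result, Theorem 2, applies to Catoni's bound, to the PAC-Bayes-kl bound, and to the other upper bounds in their family. Theorem 3 shows that it is optimal. Theorem 4 determines the optimal bound for shared views as $m$ grows.

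**Feature averaging** (Section 4) obtains the same reduction, up to a constant depending on the loss, with a smaller empirical term (Theorem 6).

Section 5 applies Theorem 2 to Lipschitz networks without computing $K^\circ$. Proofs are in Appendix A.

## 2. Background

A compact metrizable group $\mathcal G$ with normalized Haar measure $\lambda$ acts on $\mathcal X$. For $z=(x,y)$ write $gz=(gx,y)$. The data $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d. from a $\mathcal G$-invariant distribution $P_{\mathcal D}$. A space $F$ indexes predictors $f:\mathcal X\to\mathbb R^d$, with losses $\ell_f(z)=\ell(f(x),y)\in[0,1]$. All spaces are assumed standard Borel and all maps jointly measurable. Put
$$f^\circ(x)=S_{\mathcal G}f(x)=\mathbb E_{G\sim\lambda}f(Gx),\qquad \ell_f^\circ(z)=\mathbb E_{G\sim\lambda}\ell_f(Gz).$$
Given transformations $G_{ij}$, the risk and the augmented empirical risk are
$$R(f)=\mathbb E\,\ell_f(Z),\qquad \widehat R_m(f)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\ell_f(G_{ij}Z_i).$$
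A distribution $Q$ in place of $f$ denotes the average over $f\sim Q$. The prior $P$ is fixed in advance, and posteriors satisfy $\mathrm{KL}(Q\|P)<\infty$.

A **summary** is a map $\psi:F\to U$ together with a function $L$, valued in $[0,1]$, such that
$$L(\psi(f),z)\le\ell_f^\circ(z)\quad\text{for all }f,z.\tag{1}$$
Let $Q^\circ,P^\circ$ be the images of $Q,P$ under $\psi$, and let $Q_u,P_u$ be the conditional laws given $\psi(f)=u$. By the chain rule, $\mathrm{KL}(Q\|P)=K^\circ+\Delta$ with
$$K^\circ=\mathrm{KL}(Q^\circ\|P^\circ),\qquad \Delta=\int \mathrm{KL}(Q_u\|P_u)\,Q^\circ(du).$$
We bound $R^\circ(Q)=\mathbb E_{u\sim Q^\circ}\mathbb E\,L(u,Z)$. In the two main cases $\psi=S_{\mathcal G}$, so that $\Delta$ is the gap of Lyle et al.

- **0-1 loss.** With one-hot predictions, $L(f^\circ,z)=1-f^\circ(x)_y$ gives equality in (1). Hence $R^\circ(Q)=R(Q)$.
- **Convex loss.** By Jensen's inequality, $L(f^\circ,z)=\ell(f^\circ(x),y)$ satisfies (1). Hence $R^\circ(Q)=R(Q^\circ)$, the risk when FA is used at test time.

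### 2.1. Exact and Sampled Invariance

**Exact averaging** is well understood. Chen et al. (2020) showed that it reduces variance and Rademacher complexity. Beck and Ochs (2026) extended the KL reduction of Lyle et al. to non-compact groups and non-invariant data. Aladrah and Anselmi (2026) used a similar reduction for symmetries of the parameter space. These KL arguments need the empirical risk to depend only on the image of $f$ in the quotient. With finitely many views it does not, and the learner can overfit the views.

**Sampled averaging** was studied by Bouyahia et al. (2026), who bound the expected generalization gap by mutual information terms. Closest to our rates is the work of Tahmasebi et al. (2026). For linear projection estimators on an $r$-dimensional space with $r_{\rm inv}$ invariant dimensions, they obtain error $O(r_{\rm inv}/n+r/(nm))$ from one shared random list. Theorem 2 has this form for arbitrary classes and algorithms. Theorem 4 shows that, in this generality, a shared list cannot achieve it.

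### 2.2. PAC-Bayes Generalization Bounds

Call $\mathscr D:[0,1]^2\to\mathbb R$ a **comparator** if it is continuous, convex, and nonincreasing in its first argument. Following Germain et al. (2009), associate with it
$$I_n(\mathscr D)=\sup_{p\in[0,1]}\mathbb E_{S\sim \mathrm{Bin}(n,p)}\,e^{n\mathscr D(S/n,p)}.$$
The comparator of Catoni (2007) is $\mathscr D_\beta(r,p)=-\log(1-p+pe^{-\beta})-\beta r$. It has $I_n=1$, and $\mathscr D_\beta(r,p)\le x$ is equivalent to
$$p\le C_\beta(r,x):=\frac{1-e^{-\beta r-x}}{1-e^{-\beta}}.$$

Let $\mathrm{kl}$ be the Bernoulli relative entropy. Then $\mathrm{kl}_+(r\|p):=\sup_{\beta>0}\mathscr D_\beta(r,p)$ equals $\mathrm{kl}(r\|p)$ for $r\le p$ and is zero otherwise. It satisfies $I_n(\mathrm{kl}_+)\le2\sqrt n$ (Maurer, 2004; Germain et al., 2015).

For $r,x\ge0$ put $\mathrm{kl}^{-1}(r,x)=\inf_{\beta>0}C_\beta(r,x)$. This function is continuous and nondecreasing. For $r\le1$ it is the largest $p$ with $\mathrm{kl}_+(r\|p)\le x$, and for $r\ge1$ it equals $1$.

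The bound that we improve is the following.

**Theorem 1** (Lyle et al., 2020, Theorem 4). *Let $\ell$ be the 0-1 loss, let the $G_{ij}$ be i.i.d. from $\lambda$, and fix $\beta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $Q$ satisfy*
$$R(Q)\le C_\beta\Big(\widehat R_m(Q),\frac{K^\circ+\Delta+\log(1/\delta)}n\Big).$$

## 3. Data Augmentation Shrinks the Symmetrization Gap

### 3.1. Independent Views

Augmentations are often mild, so we allow a general sampling law $\mu$ on $\mathcal G$. Write $T_\mu k(g)=\int k(g'g)\,\mu(dg')$. For $\eta\in[0,1]$, call $\mu$ **$\eta$-hypercontractive** if
$$\|T_\mu k\|_{L^q(\lambda)}\le\|k\|_{L^{1+\eta(q-1)}(\lambda)}\quad\text{for all }q\ge1\text{ and bounded }k\ge0.$$
Haar measure has $\eta=0$, and every law has $\eta=1$. Independent sign flips of probability $\epsilon$ have $\eta=(1-2\epsilon)^2$ (Bonami, 1970). Planar rotation by a centered Gaussian angle of variance $\sigma^2$ has $\eta=e^{-\sigma^2}$ (Weissler, 1980).

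**Theorem 2.** *Let the $G_{ij}$ be i.i.d. from an $\eta$-hypercontractive law, independently of the data, and put*
$$c=\frac{1+(m-1)\eta}{m}.$$
*Fix a summary, a comparator $\mathscr D$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the data and the views, all $Q$ satisfy*
$$n\,\mathscr D\big(\widehat R_m(Q),R^\circ(Q)\big)\le K^\circ+c\,\Delta+\log\frac{I_n(\mathscr D)}\delta.\tag{2}$$
*The same holds with $\mathrm{kl}_+$ in place of $\mathscr D$ and $2\sqrt n$ in place of $I_n(\mathscr D)$. In particular, under the assumptions of Theorem 1,*
$$R(Q)\le C_\beta\Big(\widehat R_m(Q),\frac{K^\circ+\Delta/m+\log(1/\delta)}n\Big).\tag{3}$$

Write $B_m$ for the right side of (3), and compare bounds at a common empirical risk. Whenever $\Delta>0$, the ordering $B_{\rm FA}\le B_{\rm DA}=B_0$ sharpens to
$$B_0=B_1>B_2>B_3>\cdots,\qquad \lim_{m\to\infty}B_m=B_{\rm FA}.$$

For uniform views, the proof of (2) uses only that the views of an example are conditionally i.i.d. If $f^\circ$ and $\ell_f^\circ$ are defined by averaging over the law of a view, then (2) holds with $c=1/m$ for any such law and any data distribution. For invariant labels, this covers the averaging operator of Beck and Ochs (2026).

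**Origins of the argument.** The factor $1+(m-1)\eta$ has the form of the design effect in cluster sampling (Kish, 1965). Unequal weights on the terms of the chain rule appear in Asadi and Abbe (2020) and in meta-learning (Pentina and Lampert, 2014; Amit and Meir, 2018; Zakerinia and Lampert, 2025). The last two works prove one bound per sampling level and then add or compose them. We control both levels with one mixed norm, which preserves the constants.

### 3.2. The Bound Is Optimal

By a *problem* we mean a $\mathcal G$-space, an invariant distribution, a class of binary classifiers and a prior, with 0-1 loss and $\psi=S_{\mathcal G}$. A *rule* is any way of choosing the $nm$ elements $G_{ij}$, possibly at random and after seeing the data.

Fix $\mathcal G,n,m,\delta$ and a rule. For $r\in[0,1]$ and $a,b\ge0$, let $B^*(r,a,b)$ be the infimum of the numbers $B$ such that, in every problem, with probability at least $1-\delta$, all $Q$ satisfy
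$$\widehat R_m(Q)\le r,\quad K^\circ\le na,\quad \Delta\le nb\quad\Longrightarrow\quad R(Q)\le B.$$
Every valid bound that is a nondecreasing function of $(\widehat R_m,K^\circ,\Delta)$ is at least $B^*$.

**Theorem 3.** *(i) Let $\mathcal G$ be infinite. For all $n,m,\delta$ and every rule,*
$$B^*(r,a,b)\ge \mathrm{kl}^{-1}\Big(r,\ a+\frac bm\Big).$$
*For independent uniform views,*
$$B^*(r,a,b)\le \mathrm{kl}^{-1}\Big(r,\ a+\frac bm+\frac{\log(1/\delta)}n\Big).$$

*(ii) For every $m$ and $\eta\in[0,1]$, the $\mathrm{kl}_+$ form of Theorem 2 becomes false if $c$ is replaced by any smaller number.*

Foong et al. (2021) identified $\mathrm{kl}^{-1}$ as the limit of comparator bounds for i.i.d. data. Part (i) constrains bounds obtained by any method, and shows that no design of the views beats independent sampling in the worst case.

### 3.3. Shared Views Are Exponentially Less Efficient

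Call a rule *shared* if $G_{ij}=g_j$ does not depend on $i$. A list $g_1,\dots,g_m$ is **$\rho$-mixing** if, for $H\sim\lambda$ and all bounded $h$,
$$\mathrm{Var}\Big[\frac1m\sum_jh(g_jH)\Big]\le\rho\,\mathrm{Var}[h(H)].$$

**Theorem 4.** *(i) Let $\varepsilon\in(0,1)$ and $m/\varepsilon\le|\mathcal G|\le\infty$. For every shared rule, even a random or data-dependent one,*
$$\liminf_{n\to\infty}B^*(r,a,b)\ge(1-\varepsilon)\,\mathrm{kl}^{-1}\Big(r+\frac{b}{\log(2m/\varepsilon)},\ a\Big).$$

*(ii) Fix a summary, $\beta>0$ and a $\rho$-mixing shared list with $\max\{\beta,1+2/\beta\}\le\log(1/\rho)<\infty$. With probability at least $1-\delta$, all $Q$ satisfy*
$$R^\circ(Q)\le C_\beta\Big(\widehat R_m(Q)+\frac{\Delta}{n\log(1/\rho)},\ \frac{K^\circ+\log(1/\delta)}n\Big).$$

The two parts match on $SO(3)$. When $m-1$ is a prime congruent to $1$ modulo $4$, Lubotzky et al. (1986, 1987) give $m$ rotations whose averaging operator has norm at most $2\sqrt{m-1}/m$ on mean-zero functions in $L^2(S^2)$. Every irreducible representation of $SO(3)$ occurs in $L^2(S^2)$, so these lists are $(4/m)$-mixing. Take $\varepsilon=1/\log m$ in (i), and in (ii) minimize over $\beta$ after passing to the limit. As $n\to\infty$ and then $m\to\infty$ along these lists,
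$$B^*(r,a,w\log m)\longrightarrow \mathrm{kl}^{-1}(r+w,a).$$
For independent views the same limit is $\mathrm{kl}^{-1}(r,a)$. A gap of $b$ nats per example therefore calls for order $b$ independent views, but for exponentially many shared ones.

For example, take $r=0$, $a=0.05$, $b=10$, $m=200$ and $n$ large. Theorem 1 gives more than $0.9999$ for every $\beta$, while (3) gives less than $0.096$ for large $\beta$. With a shared list, $B^*$ is at least $0.98$ in the limit.

## 4. Sampled Feature Averaging Shrinks It Too

Lyle et al. treat Monte Carlo FA by pushing $Q$ and $P$ through the sampled averaging operator. That operator can be injective, in which case the KL term is unchanged (Appendix B). Our method gives a quantitative gain.

Let predictions lie in a compact convex set $\mathcal A\subset\mathbb R^d$ on which each $\ell(\cdot,y)$ is convex with values in $[0,1]$. The empirical risk of sampled FA is
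$$\widehat R^{\rm FA}_m(f)=\frac1n\sum_{i=1}^n\ell\Big(\frac1m\sum_{j=1}^mf(G_{ij}X_i),\,Y_i\Big)\le\widehat R_m(f).$$
For $\kappa>0$, call $\ell$ **$\kappa$-regular** if, for all $y$ and all laws $\nu_1,\nu_2$ on $\mathcal A$ with means $\bar\nu_1,\bar\nu_2$,
$$\mathrm{kl}_+\big(\ell(\bar\nu_1,y)\,\|\,\ell(\bar\nu_2,y)\big)\le\kappa\,\mathrm{KL}(\nu_1\|\nu_2).$$

**Proposition 5.** *(a) Affine losses are $1$-regular.*

*(b) Squared Euclidean loss is $2$-regular if $\mathcal A$ contains the labels and has diameter at most $1$.*

*(c) If $\ell\le1/2$ and $\sqrt{\ell(\cdot,y)}$ is $\Lambda$-Lipschitz for a norm in which $\mathcal A$ has diameter at most $1$, then $\ell$ is $2\Lambda^2$-regular.*

**Theorem 6.** *Let $\ell$ be convex and $\kappa$-regular, and use the convex-loss summary, so that $R^\circ(Q)=R(Q^\circ)$. Then (2) and its $\mathrm{kl}_+$ form hold with $\widehat R_m^{\rm FA}$ in place of $\widehat R_m$ and $\min\{1,\kappa c\}$ in place of $c$.*

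## 5. Example: Lipschitz Networks

For a network with Gaussian weights, $K^\circ$ is hard to compute, and $S_{\mathcal G}$ may identify few predictors. A coarser summary avoids both difficulties when the orbit space is small.

**Proposition 7.** *Let $\mathcal G$ act isometrically on a metric space $\mathcal X$, and suppose every orbit is within distance $\tau$ of one of $J$ fixed points. Let the label set $\mathcal Y$ be finite and each $\ell_f(\cdot,y)$ be $\Lambda(f)$-Lipschitz. With views as in Theorem 2 and $\beta>0$ fixed, with probability at least $1-\delta$ all $Q$ satisfy*
$$R(Q)\le C_\beta\Big(\widehat R_m(Q),\frac{J|\mathcal Y|\log(n+1)+c\,\mathrm{KL}(Q\|P)+\log(1/\delta)}n\Big)+2\tau\,\mathbb E_Q\Lambda+\frac1n.$$

Covering numbers of the orbit space appear in bounds for invariant predictors (Sokolić et al., 2017; Elesedy, 2022). Here the network need not be invariant, and with uniform views its ordinary weight-space KL is divided by $m$.

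## 6. Practical Implications and Conclusions

**Draw new transformations for every example.** At the same number of network evaluations, this replaces a factor of order $1/\log m$ by $1/m$.

**Match the number of views to the gap.** About $\Delta/K^\circ$ uniform views bring the complexity within a factor of two of exact FA. For mild augmentations the coefficient tends to $\eta$, so the bound gains little beyond $m\approx1/\eta$.

Our lower bounds are worst-case statements about $(\widehat R_m,K^\circ,\Delta)$. Particular estimators, or bounds that use further statistics, can do better.

## A. Proofs

We use the Donsker–Varadhan formulas, in which $h$ is bounded and measurable:
$$\log\mathbb E_{\pi_0}e^h=\sup_\pi\{\mathbb E_\pi h-\mathrm{KL}(\pi\|\pi_0)\},\qquad \mathrm{KL}(\pi\|\pi_0)=\sup_h\{\mathbb E_\pi h-\log\mathbb E_{\pi_0}e^h\}.\tag{DV}$$

### A.1. A Mixed-Norm PAC-Bayes Lemma

Let $Z'_1,\dots,Z'_n$ be i.i.d. from $P_{\mathcal D}$, and let $\omega_1,\dots,\omega_n$ be i.i.d. and independent of them. For a function $W(f,z,\omega)\in[0,1]$, put $\widehat W(f)=\frac1n\sum_iW(f,Z'_i,\omega_i)$. The norm $\|\cdot\|_s$ is taken over the $\omega$ variables only.

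**Lemma 8.** *Let $s\ge1$, and suppose that for all $f$, $z$ and $\beta>0$,*
$$\big\|e^{-\beta W(f,z,\omega)}\big\|_s\le1-(1-e^{-\beta})L(\psi(f),z).\tag{4}$$
*Then for every comparator, with probability at least $1-\delta$, all $Q$ satisfy*
$$n\,\mathscr D\big(\widehat W(Q),R^\circ(Q)\big)\le K^\circ+\frac\Delta s+\log\frac{I_n(\mathscr D)}\delta.$$
*The $\mathrm{kl}_+$ form also holds. For $\mathscr D=\mathscr D_\beta$, condition (4) is needed only at that $\beta$.*

*Proof.* Put $p(u)=\mathbb E\,L(u,Z)$ and
$$T(f)=n\,\mathscr D\big(\widehat W(f),p(\psi(f))\big),\qquad V(u)=\Big(\int e^{sT(f)}P_u(df)\Big)^{1/s}.$$

*Change of measure.* Apply Jensen's inequality, then (DV) to $sT$ on each fibre of $\psi$, then (DV) to $\log V$ on $U$:
$$n\mathscr D\big(\widehat W(Q),R^\circ(Q)\big)\le\mathbb E_QT\le\frac\Delta s+\mathbb E_{Q^\circ}\log V\le\frac\Delta s+K^\circ+\log\int V\,dP^\circ.$$
The last integral does not involve $Q$. By Markov's inequality, it suffices to show $\mathbb E\,V(u)\le I_n(\mathscr D)$ for $P^\circ$-almost every $u$.

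*Comparison with Bernoulli variables.* This step is an $L^s$ version of the comparison in Maurer (2004). Condition on the $Z'_i$ and fix $f$ with $\psi(f)=u$. Write $W_i=W(f,Z'_i,\omega_i)$, $L_i=L(u,Z'_i)$ and
$$\varphi(w_1,\dots,w_n)=\exp\Big(n\mathscr D\big(\tfrac1n\textstyle\sum_iw_i,\ p(u)\big)\Big).$$
In each coordinate, $\varphi$ is log-convex and nonincreasing. Fix $w\in[0,1]^{n-1}$ and define $\beta\ge0$ by $e^{-\beta}=\varphi(w,1)/\varphi(w,0)$. Then $\varphi(w,W_n)\le\varphi(w,0)e^{-\beta W_n}$. Condition (4), which is trivial at $\beta=0$, gives
$$\|\varphi(w,W_n)\|_s\le(1-L_n)\varphi(w,0)+L_n\varphi(w,1).$$
For Catoni's comparator, this $\beta$ is always its own parameter.

The $W_i$ are conditionally independent. Substitute $w=(W_1,\dots,W_{n-1})$, take the $L^s$ norm in these variables and use the triangle inequality. Repeating the argument in each coordinate yields
$$\|e^{T(f)}\|_s\le\mathbb E_\zeta\,\varphi(\zeta_1,\dots,\zeta_n),\tag{5}$$
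where the $\zeta_i\sim\mathrm{Bern}(L_i)$ are independent.

*Averaging over the fibre.* The right side of (5) depends on $f$ only through $u$, and for almost every $u$ the measure $P_u$ is concentrated on $\psi^{-1}(u)$. Since $x\mapsto x^{1/s}$ is concave,
$$\mathbb E_\omega V(u)\le\Big(\int\|e^{T(f)}\|_s^s\,P_u(df)\Big)^{1/s}\le\mathbb E_\zeta\,\varphi(\zeta_1,\dots,\zeta_n).$$
After averaging over the $Z'_i$, the $\zeta_i$ are i.i.d. $\mathrm{Bern}(p(u))$. Hence $\mathbb E\,V(u)\le I_n(\mathscr D)$.

*The $\mathrm{kl}_+$ form.* Enumerate the positive rationals as $\beta_1,\beta_2,\dots$. The comparators $\max_{l\le k}\mathscr D_{\beta_l}$ increase to $\mathrm{kl}_+$ and have $I_n\le2\sqrt n$. The corresponding events $\{\int V\,dP^\circ\le2\sqrt n/\delta\}$ decrease in $k$, and each has probability at least $1-\delta$. The claim holds on their intersection. ∎

To apply the lemma, we realize the data as $Z_i=H_iZ'_i$ with independent $H_i\sim\lambda$. By invariance of $P_{\mathcal D}$, this does not change their law.

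### A.2. Proof of Theorem 2

Let $\pi_0$ be the law of $\omega=(\omega^1,\dots,\omega^m)=(G_1H,\dots,G_mH)$, where $G_j\sim\mu$ and $H\sim\lambda$ are independent. The second part of the next lemma is an instance of the classical link between hypercontractivity and entropy contraction (Ahlswede and Gács, 1976).

**Lemma 9.** *For bounded $h:\mathcal G\to\mathbb R$,*
$$\mathbb E_{\pi_0}\exp\Big(\frac1{cm}\sum_jh(\omega^j)\Big)\le\big(\mathbb E_\lambda e^h\big)^{1/c}.\tag{6}$$
*If $\pi$ is a law on $\mathcal G^m$ and $\bar\pi$ is the average of its marginals, then $\mathrm{KL}(\bar\pi\|\lambda)\le c\,\mathrm{KL}(\pi\|\pi_0)$.*

*Proof.* Put $k=e^{h/(cm)}$. Conditioning on $H$ shows that the left side of (6) equals $\|T_\mu k\|_{L^m(\lambda)}^m$. Since $cm=1+\eta(m-1)$, this is at most $\|k\|_{L^{cm}(\lambda)}^m$, which is the right side.

By (6) and (DV), $\mathbb E_{\bar\pi}h\le c\,\mathrm{KL}(\pi\|\pi_0)+\log\mathbb E_\lambda e^h$. Rearrange and take the supremum over $h$. ∎

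*Proof of Theorem 2.* Take $\omega_i=(G_{i1}H_i,\dots,G_{im}H_i)$ and $W(f,z,\omega)=\frac1m\sum_j\ell_f(\omega^jz)$, so that $\widehat W=\widehat R_m$. Apply (6) to $h(g)=-\beta\ell_f(gz)$ and use convexity of the exponential:
$$\|e^{-\beta W}\|_{1/c}\le\mathbb E_{G\sim\lambda}e^{-\beta\ell_f(Gz)}\le1-(1-e^{-\beta})\ell_f^\circ(z).$$
Together with (1), this is (4) for $s=1/c\ge1$, and Lemma 8 applies. ∎

For conditionally i.i.d. views and $c=1/m$, the first inequality in the last display is an identity, with $\lambda$ replaced by the law of a view. The $H_i$ are then unnecessary. This proves the extension stated in Section 3.1.

### A.3. Proof of Theorem 3

All our lower bounds use $\mathcal X=\{1,\dots,M\}\times\mathcal G$ with action $g(k,h)=(k,gh)$. The input $X$ is uniform and $Y=0$. Classifiers are coded as $\{0,1\}$-valued functions, so the loss is $f(X)$. The sample meets $n$ distinct orbits with probability at least $1-n^2/M$.

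*Part (i).* The upper bound follows from (3) by taking the infimum over $\beta$, since $r,a,b$ are fixed in advance.

For the lower bound put $x=a+b/m$. If $x=0$ or $r=1$, then $\mathrm{kl}^{-1}(r,x)=r$, and we let $Q=P$ give weights $r$ and $1-r$ to the constants $1$ and $0$. Otherwise fix a rational $p$ with $r<p<\mathrm{kl}^{-1}(r,x)$, so that $\mathrm{kl}(r\|p)<x$. We build two pairs of distributions.

Under $P_1$, $f$ is constant on each orbit, with i.i.d. $\mathrm{Bern}(p)$ values. Let $Q_1$ replace $p$ by $r$ on the sampled orbits. Then $\mathrm{KL}(Q_1\|P_1)\le nx$, and $f^\circ=f$ on the support.

Since $\lambda$ is atomless, $\mathcal G$ splits into $N$ cells of equal measure, where we take $pN$ to be an integer. Under $P_2$, independently on each orbit, $f$ is the indicator of $pN$ uniformly chosen cells. Thus $f^\circ\equiv p$. The views occupy $t\le nm$ orbit–cell pairs. Let $Q_2$ give these pairs i.i.d. $\mathrm{Bern}(r)$ values, and draw the rest of $f$ from the conditional law under $P_2$. As $N\to\infty$, the $P_2$-law of the $t$ values tends to $\mathrm{Bern}(p)^{\otimes t}$, uniformly over the choice of pairs. For large $N$, therefore,
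$$\mathrm{KL}(Q_2\|P_2)=t\,\mathrm{kl}(r\|p)+o(1)\le nmx$$
whatever the views are.

Put $\theta=a/x$, $P=\theta P_1+(1-\theta)P_2$ and $Q=\theta Q_1+(1-\theta)Q_2$. The two components have disjoint images under $S_{\mathcal G}$, so
$$K^\circ=\theta\,\mathrm{KL}(Q_1\|P_1)\le na,\qquad \Delta=(1-\theta)\,\mathrm{KL}(Q_2\|P_2)\le nb.$$
Moreover $\widehat R_m(Q)=r$, and the unsampled orbits give $R(Q)\ge p(1-n/M)$. All this holds for every sample and every choice of views. Let $M\to\infty$ and then $p\uparrow\mathrm{kl}^{-1}(r,x)$.

*Part (ii).* Let $\mathcal G=\{\pm1\}^{\mathbb N}$, and let $\mu$ have independent coordinates of mean $\sqrt\eta$. It is $\eta$-hypercontractive by Bonami's inequality. Take $f_v(k,g)=\mathbb 1\{g_{v_k}=1\}$, with $v$ uniform on $\{1,\dots,N\}^M$ under the prior. Then $f_v^\circ\equiv1/2$, so every $Q$ has $K^\circ=0$ and $R(Q)=1/2$.

Let $W_{il}$ be the fraction of views of example $i$ whose $l$th coordinate is $1$. The $l$th coordinates of two different views are uniform signs with correlation $\eta$. Hence the $W_{il}$ are i.i.d. with mean $1/2$ and variance $c/4$, and
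$$\phi(t):=\log\mathbb E\,e^{-tW_{11}}=-t/2+ct^2/8+O(t^3).$$

When the sampled orbits $k_1,\dots,k_n$ are distinct, let $Q$ choose $v_{k_i}=l$ with probability proportional to $e^{-tW_{il}}$, independently over $i$, and follow the prior elsewhere. By the law of large numbers, as $N\to\infty$,
$$\widehat R_m(Q)\to-\phi'(t)=\tfrac12-\tfrac{ct}4+O(t^2),\qquad \frac\Delta n\to t\phi'(t)-\phi(t)=\tfrac{ct^2}8+O(t^3).$$
Thus $\mathrm{kl}_+(\widehat R_m(Q)\|1/2)$ tends to $c^2t^2/8+O(t^3)$. Given $c'<c$, fix $t>0$ so small that this limit exceeds the limit of $c'\Delta/n$. Choose $n$ so that $\log(2\sqrt n/\delta)/n$ is smaller than the excess. For large $M$ and $N$, the bound with coefficient $c'$ fails with probability arbitrarily close to one. ∎

### A.4. Proof of Theorem 4

*Part (i).* Choose sets $A\subset A'\subset\mathcal G$ and an open neighborhood $O$ of the identity such that
$$\lambda(A)\ge\frac{\varepsilon}{2m},\qquad\lambda(A')\le\frac\varepsilon m,\qquad OA\subset A'.$$
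For finite $\mathcal G$, take $A=A'$ of size $\lfloor\varepsilon|\mathcal G|/m\rfloor$ and $O$ trivial. For infinite $\mathcal G$, approximate a set of measure $3\varepsilon/(4m)$ by a compact $A$ inside it and an open $A'$ containing it. Then $O$ exists by compactness of $A$.

Fix a finite set $\mathcal N$ with $\mathcal NO=\mathcal G$. For each $\gamma\in\mathcal N^m$, fix a Borel set $E_\gamma\supset\bigcup_j\gamma_jA'$ of measure exactly $\varepsilon':=m\lambda(A')\le\varepsilon$. For any list $g_1,\dots,g_m$ there is a $\gamma$ with $g_j\in\gamma_jO$, and hence
$$g_jA\subset E_\gamma\quad\text{for all }j.\tag{7}$$

Let $w\in[0,1-r]$ satisfy $w=0$ or $w\log(2m/\varepsilon)<b$, and put $p=\mathrm{kl}^{-1}(r+w,a)$. The classifiers are
$$f_{\gamma,\xi,v}(k,g)=\xi_k\,\mathbb 1\{gv_k\notin E_\gamma\}.$$
Under the prior, $\gamma$ is uniform, $\xi_k\sim\mathrm{Bern}(p)$ and $v_k\sim\lambda$, all independently. Since $f^\circ(k,\cdot)=(1-\varepsilon')\xi_k$, the summary is equivalent to $\xi$.

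Suppose the inputs $X_i=(k_i,h_i)$ lie in distinct orbits. The posterior fixes a $\gamma$ satisfying (7), or leaves $\gamma$ uniform if $w=0$. It follows the prior on unsampled orbits. Independently on each sampled orbit $k_i$, it chooses

- $\xi_{k_i}=0$ and $v_{k_i}\sim\lambda$, with probability $1-r-w$;
- $\xi_{k_i}=1$ and $v_{k_i}\sim\lambda$, with probability $r$;
- $\xi_{k_i}=1$ and $v_{k_i}$ uniform on $h_i^{-1}A$, with probability $w$.

In the third case $g_jh_iv_{k_i}\in E_\gamma$ by (7), so all $m$ views have zero loss. Thus $\widehat R_m(Q)\le r$. Also $K^\circ=n\,\mathrm{kl}(r+w\|p)\le na$. If $w=0$ then $\Delta=0$. Otherwise, convexity of KL gives
$$\Delta\le m\log|\mathcal N|+nw\log\frac1{\lambda(A)}\le nb$$
for all $n$ beyond a threshold independent of $M$. Finally, $R(Q)\ge(1-n/M)(1-\varepsilon)p$.

Letting $M\to\infty$ gives $B^*(r,a,b)\ge(1-\varepsilon)p$ for all large $n$. Now let $w$ increase to $\min\{1-r,\ b/\log(2m/\varepsilon)\}$ and use continuity of $\mathrm{kl}^{-1}$.

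*Part (ii).* Put $t=\log(1/\rho)$ and $s=t/\beta\ge1$. Take $\omega_i=H_i$ and $W(f,z,H)=\frac1m\sum_j\ell_f(g_jHz)$. Then $W$ has mean $p=\ell_f^\circ(z)$ and variance at most $\rho p(1-p)$. As in Bennett's inequality, monotonicity of $(e^x-1-x)/x^2$ and $p-W\le1$ give
$$\mathbb E\,e^{t(p-W)}\le1+(e^t-1-t)\rho p(1-p)\le e^{p(1-p)}.$$
Hence
$$\log\|e^{-\beta W}\|_s\le-\beta p+p(1-p)\beta/t.$$

The function $x\mapsto\log(1-p+pe^{-x})$ has value $0$ and slope $-p$ at zero. For $x\ge0$ its second derivative is at least $p(1-p)e^{-x}$. Integrating twice,
$$\log(1-p+pe^{-\beta})\ge-\beta p+p(1-p)(\beta-1+e^{-\beta}).$$
Since $t\ge1+2/\beta$ and $1-e^{-\beta}\le2\beta/(2+\beta)$,
$$\frac\beta t\le\frac{\beta^2}{2+\beta}\le\beta-1+e^{-\beta}.$$
Together with (1), the last three displays give (4) at this $\beta$. Lemma 8 yields Catoni's bound with complexity $K^\circ+\beta\Delta/t$, which is the claim. ∎

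### A.5. Proof of Proposition 5 and Theorem 6

*Proof of Proposition 5.* For $h:\mathcal A\to[0,1]$, the data processing inequality gives
$$\mathrm{kl}(\mathbb E_{\nu_1}h\,\|\,\mathbb E_{\nu_2}h)\le \mathrm{KL}(\nu_1\|\nu_2).\tag{8}$$
Taking $h=\ell(\cdot,y)$ proves (a).

For the other parts put $u=\sqrt{\ell(\bar\nu_1,y)}$ and $v=\sqrt{\ell(\bar\nu_2,y)}$. We may assume $u<v$. From $\partial_p\mathrm{kl}(q\|p)=(p-q)/(p(1-p))$,
$$\mathrm{kl}(u^2\|v^2)=\int_u^v\frac{2(x-u)(x+u)}{x(1-x^2)}\,dx\le\int_u^v\frac{4(x-u)}{1-x^2}\,dx.\tag{9}$$

In case (c), $1-x^2\ge1/2$, so (9) is at most $4(v-u)^2$. Also $v-u\le\Lambda\|\bar\nu_1-\bar\nu_2\|\le\Lambda\,\mathrm{TV}(\nu_1,\nu_2)$. Pinsker's inequality completes this case.

In case (b), let $e=(\bar\nu_2-y)/v$ and $\alpha=-\min_{a\in\mathcal A}\langle e,a-y\rangle\ge0$. The function $h(a)=\langle e,a-y\rangle+\alpha$ takes values in $[0,1]$, with $\mathbb E_{\nu_2}h=v+\alpha$ and $\mathbb E_{\nu_1}h\le u+\alpha$. By (8) and monotonicity of $\mathrm{kl}$,
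$$\mathrm{KL}(\nu_1\|\nu_2)\ge\mathrm{kl}(u+\alpha\|v+\alpha)=\int_u^v\frac{x-u}{(x+\alpha)(1-x-\alpha)}\,dx.$$
For $w=x+\alpha\in[x,1]$ we have $2w(1-w)\le1-w^2\le1-x^2$. So twice the last integral dominates (9). ∎

*Proof of Theorem 6.* Take $\omega_i$ as in the proof of Theorem 2, and put $W=\ell(\frac1m\sum_jf(\omega^jx),y)$ and $p=\ell(f^\circ(x),y)$. By Lemma 8, it suffices to verify (4) for $s=1/\min\{1,\kappa c\}$.

Each $\omega^j$ has law $\lambda$, so $\mathbb E\,W\ge p$ by convexity. Hence $\mathbb E\,e^{-\beta W}\le1-(1-e^{-\beta})p$, which settles the case $s=1$.

Now let $s=1/(\kappa c)$. By (DV),
$$-\log\|e^{-\beta W}\|_s=\inf_\pi\big\{\beta\,\mathbb E_\pi W+\kappa c\,\mathrm{KL}(\pi\|\pi_0)\big\}.$$
Fix $\pi$, and let $\nu_1,\nu_2$ be the images of $\bar\pi,\lambda$ under $g\mapsto f(gx)$. Then $\ell(\bar\nu_2,y)=p$, and convexity gives $\mathbb E_\pi W\ge q:=\ell(\bar\nu_1,y)$. By Lemma 9, data processing and regularity,
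$$\kappa c\,\mathrm{KL}(\pi\|\pi_0)\ge\kappa\,\mathrm{KL}(\nu_1\|\nu_2)\ge\mathrm{kl}_+(q\|p)\ge-\log(1-p+pe^{-\beta})-\beta q.$$
The infimum is therefore at least $-\log(1-p+pe^{-\beta})$, which is (4). ∎

### A.6. Proof of Proposition 7

Let $x_1,\dots,x_J$ be the fixed points, and let $j(x)$ be the first index for which $x_j$ is within distance $\tau$ of the orbit of $x$. Define $\psi(f)_{j,y}$ by rounding $\max\{0,\ell_f^\circ(x_j,y)-\tau\Lambda(f)\}$ down to a multiple of $1/n$. Put $L(u,(x,y))=u_{j(x),y}$.

The function $\ell_f^\circ(\cdot,y)$ is invariant and $\Lambda(f)$-Lipschitz, so
$$L(\psi(f),z)\le\ell_f^\circ(z)\le L(\psi(f),z)+2\tau\Lambda(f)+1/n.$$
This is a summary with $|U|\le(n+1)^{J|\mathcal Y|}$ and $R(Q)\le R^\circ(Q)+2\tau\,\mathbb E_Q\Lambda+1/n$.

Apply Theorem 2 with the prior that mixes the $P_u$ uniformly over $\{u:P^\circ(u)>0\}$. For this prior $K^\circ\le\log|U|$. Its conditional laws are those of $P$, so its gap is at most $\mathrm{KL}(Q\|P)$. ∎

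## B. Sampled Averaging Need Not Compress

Let the circle act on itself, and let $F$ be the space of continuous real functions on it. Averaging over independent uniform angles $\theta_1,\dots,\theta_m$ multiplies the $k$th Fourier coefficient by $\frac1m\sum_je^{ik\theta_j}$. Almost surely, none of these countably many multipliers vanishes, and the averaging operator is injective.

A Borel injection between standard Borel spaces has a Borel inverse on its image, so it preserves KL. In this example the pushforward argument of Lyle et al. (2020, Proposition 8) therefore leaves the complexity at $K^\circ+\Delta$ for every finite $m$.
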